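\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lk}{\ell_{\mathrm{KL}}}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ex}{Example}
\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Existence and Exact Asymptotics of the KLIEP Estimator\\ for Well-Separated Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler Importance Estimation Procedure (KLIEP) estimates the difference between the natural parameters of two members of an exponential family. We determine when the unregularized estimator exists, and how it behaves just beyond that point, as the number $k$ of parameters and the separation of the distributions both diverge. Let $D$ and $V$ be the mean and variance of the log-likelihood ratio between the maximum likelihood fit to the first sample and the distribution of the second, computed under the fit. Under a local limit condition, a tail condition and concentration of quadratic forms, existence has a sharp threshold when the second sample has size $n^*=k\sqrt{2\pi V}\,e^{D-1}$. At size $\beta n^*$, with $\beta>1$ fixed, KLIEP inflates its target by a factor $1/s$, where $\log\beta=-s\psi(1-s)-\log\Gamma(1-s)$ and $\psi$ is the digamma function. The remaining error, the centered minimal loss and the law of the importance weights also have closed-form limits that depend only on $\beta$. This yields a data-driven correction of the inflation. We verify the conditions for Gaussian differential networks under an eigenvalue bound, and for independent log-concave statistics with bounded standardized parameter differences.
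\end{abstract}

\section{Introduction}

Consider independent i.i.d.~samples $X=(X_1,\dots,X_{n_x})$ and $Y=(Y_1,\dots,Y_{n_y})$ from two members $P$ and $Q$ of an exponential family with $k$-dimensional sufficient statistic $\mathbf t$. Direct density ratio methods estimate the difference of the two natural parameters without fitting either distribution \citep{SSK}. The Kullback--Leibler Importance Estimation Procedure (KLIEP) does so by minimizing
\begin{equation}\label{eq:loss}
\lk(\Delta)=-\Delta^\top\bar t^x+\log\Big(\frac1{n_y}\sum_{j=1}^{n_y}e^{\Delta^\top\mathbf t(Y_j)}\Big),
\qquad \bar t^x=\frac1{n_x}\sum_{i=1}^{n_x}\mathbf t(X_i).
\end{equation}
It is a standard tool in differential network analysis \citep{Liu14,Liu17,KLK}. \citet{BDSS} proved that a minimizer exists exactly when $\bar t^x$ lies in the relative interior of the polytope $C^y=\operatorname{conv}\{\mathbf t(Y_j):j\le n_y\}$, and that the loss is unbounded below exactly when $\bar t^x\notin C^y$. Their criterion is deterministic. It leaves open how large $n_y$ must be, and whether an estimator that exists is accurate.

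Sharp answers to such questions are mostly known for bounded signals and sample sizes proportional to $k$. Examples are the theorem of \citet{Wendel}, the theory of logistic regression with Gaussian covariates \citep{CS,SC}, and the threshold for ellipsoid fitting \citep{MW}. Closest to our work, \citet{Bach} derives the proportional limit of ridge-regularized KLIEP in the Gaussian location model with a fixed signal.

Differential networks often fall outside this regime. The divergence between two networks grows with the number of changed edges. Moreover, for Gaussian networks on $m$ nodes with $m\le n_x=o(m^2)$, sampling noise alone makes the divergence of the fitted distribution from $Q$ tend to infinity. The poor performance of density ratio estimators for well-separated distributions is known as the density chasm \citep{RXG}. General results for this case are less precise. Importance sampling needs a sample size whose logarithm is about the Kullback--Leibler divergence \citep{CD}, and distribution-free lower confidence bounds on that divergence are at most logarithmic in the sample size \citep{MS}. The number of points needed to capture a given point in their convex hull is determined by its halfspace depth up to a factor of order $k$ \citep{HLO}. For convex bodies, it is determined by the Cram\'er transform up to polynomial factors \citep{Pafis}, continuing a line of work started by \citet{DFM}. For Gaussian points, exact formulas and conic geometry give sharp containment results \citep{KZ,ALMT}, but the sufficient statistics of a graphical model are not Gaussian.

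We give an exact asymptotic description of KLIEP for well-separated distributions, under three regularity conditions stated in Section~\ref{sec:prelim}. Let $D$ and $V$ be the mean and variance of the log-likelihood ratio between the maximum likelihood fit to $X$ and $Q$, computed under the fit. As $k,V\to\infty$, the estimator comes into existence at
\begin{equation}\label{eq:nstar}
n^*=k\sqrt{2\pi V}\,e^{D-1}.
\end{equation}
When $n_y/n^*\to\beta\in(1,\infty)$, the estimator overshoots its target by an explicit factor that depends on $\beta$ but not on the family. The factor approaches one only at the rate $1/\log\beta$. It can, however, be estimated from the minimal value of the loss and then removed.

The proofs use the leave-one-out method of \citet{EK}. Along the way we show that, for a regularized problem, the score of a new observation splits into a mean part and an independent Gaussian part. \citet{YLTL} describe such a splitting for non-Gaussian designs under an assumed comparison principle and assumed Gaussianity of the estimator. The main additional difficulty is that $n_y/k$ diverges, possibly exponentially, while every observation can affect existence.

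Section~\ref{sec:prelim} introduces the conditions, and Section~\ref{sec:main} states and proves the results. Section~\ref{sec:nets} verifies the conditions for Gaussian differential networks under an eigenvalue bound. Section~\ref{sec:dis} discusses what remains open.

\section{The KLIEP loss for well-separated distributions}\label{sec:prelim}

Until Section~\ref{sec:nets} we condition on $X$, so $\bar t^x$ is deterministic. Assume that the family has a member $\tilde P$ under which $\mathbf t$ has mean $\bar t^x$ and a nonsingular covariance matrix $\Sigma$. This is the maximum likelihood fit to $X$. Let $\tilde\Delta$ be the natural parameter of $\tilde P$ minus that of $Q$. It minimizes \eqref{eq:loss} when the average over $Y$ is replaced by its expectation, so we call it the \emph{target}. Write $\|\Delta\|_\Sigma^2=\Delta^\top\Sigma\Delta$ and
\[
D=D_{\mathrm{KL}}(\tilde P\,\|\,Q),\qquad V=\|\tilde\Delta\|_\Sigma^2,\qquad
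\eta=\tilde\Delta^\top(\mathbf t-\bar t^x)=\log\frac{d\tilde P}{dQ}-D.
\]
Let $\omega\in\R^{k-1}$ hold the coordinates of $\Sigma^{-1/2}(\mathbf t-\bar t^x)$ in an orthonormal basis of $(\Sigma^{1/2}\tilde\Delta)^\perp$. Under $\tilde P$ it is centered with identity covariance.

Put $U=(\eta,\omega)$, and let $U_j=(\eta_j,\omega_j)$ be its value at $Y_j$. Each $\Delta$ corresponds to a unique $\vt=(b,\xi)\in\R\times\R^{k-1}$ with $\Delta^\top(\mathbf t-\bar t^x)=\vt^\top U$. Here $\Delta=b\tilde\Delta+\Delta^\perp$ is the $\Sigma$-orthogonal decomposition, and $\|\Delta^\perp\|_\Sigma=\|\xi\|$. In these coordinates,
\begin{equation}\label{eq:G}
\lk(\Delta)=\log G(\vt)-\log(n_y/k),\qquad G(\vt)=\frac1k\sum_{j=1}^{n_y}e^{\vt^\top U_j}.
\end{equation}

We consider sequences of problems with $k\to\infty$ and $V\to\infty$, and suppress the index. The observations that matter have $\eta$ of order one. To describe them, let $\mu$ be the probability measure with $d\mu\propto e^{-|\eta|}d\tilde P$. For matrices, $\|\cdot\|$ denotes the operator norm.

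\begin{enumerate}[label=(A\arabic*)]
\item \emph{Local limit.} For every bounded sequence $\xi$, every bounded continuous $g$, and every continuous $f$ that decays exponentially at $\pm\infty$,
\[
\sqrt{2\pi V}\,\E_{\tilde P}[f(\eta)g(\xi^\top\omega)]-\E_{\tilde P}[g(\xi^\top\omega)]\int f(u)\,du\to0.
\]
\item \emph{Tails.} For a constant $K$ and all unit $\xi$, $\E e^{|\xi^\top\omega|/K}\le2$ under both $\tilde P$ and $\mu$. Moreover, if along a subsequence $\xi$ is bounded and $\xi^\top\omega$ converges in law under $\mu$ to $N(0,\sigma^2)$, then $\E_\mu e^{\xi^\top\omega}\to e^{\sigma^2/2}$ along it.
\item \emph{Quadratic forms.} For all $\varepsilon,a>0$, $\ \sup_{\|A\|\le1}\mu(|\omega^\top A\omega-\tr A|>\varepsilon k)=O(k^{-a})$.
\end{enumerate}

The conditions require neither independent coordinates nor that all projections of $\omega$ be nearly Gaussian. They can be checked by exponential tilting.

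\begin{proposition}\label{prop:tilt}
Let the sets $\mathcal D\subseteq\R^{k-1}$ contain a ball of fixed radius about the origin. Suppose that for every bounded sequence $\xi\in\mathcal D$, we have $\E_{\tilde P}e^{\xi^\top\omega}=O(1)$, and under the law proportional to $e^{\xi^\top\omega}d\tilde P$ the density of $\eta/\sqrt V$ converges uniformly to the standard normal density. Then (A1) and the first part of (A2) hold for large $k$, and $\E_\mu e^{\xi^\top\omega}/\E_{\tilde P}e^{\xi^\top\omega}\to1$ for these sequences.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
For integrable $f$, dominated convergence gives
\[
\sqrt{2\pi V}\,\E_{\tilde P}[f(\eta)e^{\xi^\top\omega}]=\Big(\int f+o(1)\Big)\E_{\tilde P}e^{\xi^\top\omega}.
\]
Taking $f(u)=e^{-|u|}$ proves the last claim and, by Jensen's inequality, the first part of (A2). Now let $\xi$ be any bounded sequence and let $f\ge0$ have positive integral. The moment generating functions of $\xi^\top\omega$ under $\tilde P$ and under the law proportional to $f(\eta)d\tilde P$ are bounded and asymptotically equal near zero. The two laws therefore have the same subsequential limits, which gives (A1).
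\end{proof}

\begin{ex}[Independent log-concave statistics]\rm
Suppose the coordinates of $\mathbf t$ are independent with log-concave densities under $\tilde P$, and $\|\Sigma^{1/2}\tilde\Delta\|_\infty$ is bounded. Then (A1)--(A3) hold.

To see this, view $\xi$ as a vector in $\R^k$ orthogonal to $\Sigma^{1/2}\tilde\Delta$, and take $\mathcal D=\{\|\xi\|_\infty\le c\}$ with $c$ small. The $i$th standardized coordinate has cumulant generating function $O(\xi_i^2)$ at $\xi_i$. After tilting, it has mean $\xi_i+O(\xi_i^2)$ and variance $1+O(|\xi_i|)$. So $\eta$ has mean $O(1)$ and variance $V+O(\sqrt V)$, and Lyapunov's theorem applies. Log-concave densities that converge in law to a normal density converge uniformly and with all exponential moments \citep[Proposition~2]{Cule}. This verifies the hypothesis of Proposition~\ref{prop:tilt}. Since $\mu$ is log-concave, it also gives the second part of (A2) when $\sigma>0$; when $\sigma=0$, (A1) forces $\xi\to0$. Finally, every $L^q(\tilde P)$ norm of $\omega^\top A\omega-\tr A$ is $O(\sqrt k)$ \citep[Lemma~B.26]{BS}, and $d\mu/d\tilde P=O(\sqrt V)=O(\sqrt k)$. This gives (A3).
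\end{ex}

\section{Existence and limiting behavior of KLIEP estimators}\label{sec:main}

\subsection{Main results}

We write ``with high probability'' for ``with probability tending to one.'' Recall $n^*$ from \eqref{eq:nstar}.

\begin{theorem}\label{thm:1}
Let $k,V\to\infty$ and assume (A1)--(A3). With high probability,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if $\limsup n_y/n^*<1$, then $\bar t^x\notin C^y$ and $\lk$ is unbounded below;
\item if $\liminf n_y/n^*>1$, then $\bar t^x$ is interior to $C^y$ and $\lk$ has a unique minimizer.
\end{enumerate}
\end{theorem}

Let $\psi=\Gamma'/\Gamma$. For $\beta>1$, define $s=s(\beta)\in(0,1)$ by
\begin{equation}\label{eq:s}
\log\beta=-s\,\psi(1-s)-\log\Gamma(1-s).
\end{equation}
The right-hand side has derivative $s\psi'(1-s)>0$ and increases from $0$ to $\infty$, so $s$ is well defined.

\begin{theorem}\label{thm:2}
Let $k,V\to\infty$, assume (A1)--(A3), and let $n_y/n^*\to\beta\in(1,\infty)$. Write the KLIEP estimator as $\hat\Delta=\hat b\tilde\Delta+\hat\Delta^\perp$, and let $w_j\propto e^{\hat\Delta^\top\mathbf t(Y_j)}$ be its importance weights, normalized to sum to one. Then, in probability,
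\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\hat b\to1/s$ and $\|\hat\Delta^\perp\|_\Sigma^2\to2(1-s)/s^2$;
\item $-\lk(\hat\Delta)-\log(n_y/k)\to1+\psi(1-s)$;
\item $\sum_jw_j\delta_{kw_j}$ converges weakly to the law with density $(u+s)u^{-s}e^{-u}/\Gamma(1-s)$, $u>0$.
\end{enumerate}
\end{theorem}

By (iii), almost all of the weight falls on $O(k)$ observations. The left-hand side of (ii) is observable, so $s$ can be estimated without knowing $D$, $V$ or $\beta$. Since $\|\tilde\Delta\|_\Sigma^2=V\to\infty$, parts (i) and (ii) immediately give the following.

\begin{corollary}\label{cor:debias}
In the setting of Theorem~\ref{thm:2}, let $\hat s<1$ solve $\psi(1-\hat s)=-\lk(\hat\Delta)-\log(n_y/k)-1$. Then, in probability,
\[
\frac{\|\hat\Delta-\tilde\Delta\|_\Sigma}{\|\tilde\Delta\|_\Sigma}\to\frac1s-1,
\qquad\text{whereas}\qquad
\frac{\|\hat s\hat\Delta-\tilde\Delta\|_\Sigma}{\|\tilde\Delta\|_\Sigma}\to0.
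\]
\end{corollary}

\begin{ex}\rm
Inflation factors $1/s=2,\ 1.5,\ 1.25,\ 1.1$ correspond to $\beta\approx1.5,\ 3.0,\ 15,\ 3100$. In general, $1/s\sim\pi/\sqrt{12\log\beta}$ as $\beta\downarrow1$, and $1/s-1\sim1/\log\beta$ as $\beta\to\infty$.
\end{ex}

\subsection{A truncated problem}

Adding observations enlarges $C^y$. We may therefore assume throughout that $n_y/n^*\to\beta\in(0,\infty)$ with $\beta\ne1$. Put $\alpha=\beta/e$. Constants $c,C>0$ do not depend on $k$ or on the truncation level $L\ge1$, except in the proof of Proposition~\ref{prop:loo}.

The measure $\Lambda=(n_y/k)Q$ satisfies, by $dQ=e^{-D-\eta}d\tilde P$ and (A1),
\begin{equation}\label{eq:Lambda}
d\Lambda=(\alpha+o(1))\sqrt{2\pi V}\,e^{-\eta}d\tilde P=(2\alpha+o(1))\,e^{2\max(-\eta,0)}d\mu .
\end{equation}
Let $I_L=\{j:\eta_j>-L\}$ and $Q_L=Q(\,\cdot\mid\eta>-L)$. Given $I_L$, the points indexed by it are i.i.d.~from $Q_L$, and $|I_L|/k\to\alpha e^L$ in probability for fixed $L$. For functions of a real variable $\eta$ and a standard normal variable $Z$, write
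\[
\av f_L=\alpha\int_{-L}^\infty\E f(\eta,Z)\,e^{-\eta}d\eta,\qquad \av f=\av f_\infty .
\]

Call a sequence of laws for $U$ \emph{regular} if the unit projections of $U$ are uniformly subexponential and the bound in (A3) holds for $U$. By (A1), $\E_\mu e^{a|\eta|}=O(1)$ for every $a<1$, so $\mu$ is regular. By \eqref{eq:Lambda}, $Q_L\le Ce^{2L}\mu$. Hence $Q_L$ is regular for fixed $L$, and Jensen's inequality gives, for all $L\ge1$,
\begin{equation}\label{eq:psi1}
\E_{Q_L}e^{|v^\top U|/(CL)}\le2,\qquad\|v\|\le1.
\end{equation}

Let $\mathcal G_L$ be generated by $I_L$ and $(U_j)_{j\in I_L}$. Given $\mathcal G_L$, the other points are i.i.d.~from $Q(\,\cdot\mid\eta\le-L)$, and their expected number is $n_yQ(\eta\le-L)$. So for a $\mathcal G_L$-measurable random function $f\ge0$ and $\mathcal E\in\mathcal G_L$,
\begin{equation}\label{eq:deep}
\int_{\eta\le-L}f\,d\Lambda\le\varepsilon\ \text{ on }\mathcal E
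\quad\Longrightarrow\quad
\E\Big[1_{\mathcal E}\sum_{j\notin I_L}f(U_j)\Big]\le\varepsilon k .
\end{equation}

\begin{lemma}\label{lem:rip}
Let $1\le L\le2\log k$ and $ck\le N\le Ce^{2L}k$, and let $A\in\R^{N\times k}$ have i.i.d.~rows from $Q_L$. For every $a$, the following holds with probability $1-O(k^{-a})$, uniformly in $L$ and $N$. We have $\|A\|^2\le C'L^6N$, and for every $v\in\R^N$ there is $\zeta\in\R^k$ with
\[
\|\zeta\|\le2\|v\|/\sqrt k,\qquad\|A\zeta-v\|_\infty\le C'L^3\|v\|/\sqrt k .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
We use Theorem~3.3 of \citet{ALPT}. Let $A$ have independent centered rows $U_i$ with $\E e^{|v^\top U_i|/M}\le2$ for all unit $v$, and let $d\le\min(N,k)$. The theorem says that all unit vectors $z$ with at most $d$ nonzero entries satisfy
\[
\big|\|A^\top z\|^2/k-1\big|\le\tfrac14+C(M+2)^2\sqrt{d/k}\,\log(eN\sqrt k/d^{3/2}),
\]
except with probability $Ce^{-c\sqrt d}+2\Pr(\max_i|\|U_i\|^2/k-1|\ge1/4)$. Centering is immaterial, because the rows may be multiplied by independent signs.

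Take $M=CL$ and $d=\lfloor c'k/L^6\rfloor$ with $c'$ small. The right-hand side is then at most $1/2$. The exceptional probability is $O(k^{-a})$, since $Q_L\le Ck^4\mu$. Splitting the rows into blocks of size $d$ bounds $\|A\|$.

Next, split any $z\in\R^N$ into blocks $z_0,z_1,\dots$ of size $d$ in order of decreasing magnitude. Then $\sum_{i\ge1}\|z_i\|\le\|z\|_1/\sqrt d$, and so
\[
\|z\|\le\sqrt{2/k}\,\|A^\top z\|+3\|z\|_1/\sqrt d .
\]
Thus $v^\top z$ is at most the support function at $z$ of the compact convex set
$\{A\zeta+e:\|\zeta\|\le\sqrt{2/k}\|v\|,\ \|e\|_\infty\le3\|v\|/\sqrt d\}$. Hence this set contains $v$.
\end{proof}

Fix $L\ge1$, $\lambda>0$, and a convex $h\in C^4(\R)$ with $h'(0)>0$ and bounded derivatives of orders two to four. Let $\check\vt=(\check b,\check\xi)$ minimize
\[
F(\vt)=\frac1k\sum_{j\in I_L}h(U_j^\top\vt)+\frac\lambda2\|\vt\|^2 .
\]
Put $\check r_j=U_j^\top\check\vt$, and let $\check\vt_j$ be the minimizer when the $j$th summand is omitted. Given $b\in\R$, $\sigma\ge0$ and $\tau>0$, define functions $W,r,B$ of $(\eta,Z)$ by
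\begin{equation}\label{eq:prox}
W=b\eta+\sigma Z,\qquad r+\tau h'(r)=W,\qquad B=h'(r),
\end{equation}
and consider the system
\begin{equation}\label{eq:sys}
\av{B\eta}_L=-\lambda b,\qquad\av{BZ}_L=\sigma/\tau-\lambda\sigma,\qquad\av{B^2}_L=\sigma^2/\tau^2 .
\end{equation}
Let $r'=b'\eta+\sigma'Z-R'$ with $\av{R'^2}_L^{1/2}\le\sigma'$. By substitution and the Cauchy--Schwarz inequality, any solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:key}
\av{Br}_L=-\lambda(b^2+\sigma^2),\qquad\av{Br'}_L\ge-\lambda(bb'+\sigma\sigma').
\end{equation}

\begin{proposition}\label{prop:loo}
The system \eqref{eq:sys} has a unique solution. As $k\to\infty$, in probability:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\check b\to b$, $\|\check\xi\|\to\sigma$, and $\int e^{a\check\xi^\top\omega}d\mu\to e^{a^2\sigma^2/2}$ for every $a\in\R$;
\item $k^{-1}\sum_{j\in I_L}f(\check r_j)\to\av{f(r)}_L$ for every $f\in C^2$ with $f''$ bounded;
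\item there are random $\tau_j$ such that, uniformly in $j\in I_L$, $\tau_j\to\tau$, $\|\check\vt-\check\vt_j\|\to0$ and $\check r_j+\tau_jh'(\check r_j)-U_j^\top\check\vt_j\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:loo}]
For two solutions, applying \eqref{eq:key} in both directions gives
\[
0\le\av{(B-B')(r-r')}_L\le-\lambda\{(b-b')^2+(\sigma-\sigma')^2\}.
\]
So $b,\sigma$ and $B$ are unique. If $B\equiv0$, then $b=\sigma=0$ and $h'(0)=0$, which is excluded. Hence $\tau=\sigma/\av{B^2}_L^{1/2}$ is unique too.

We may now condition on $I_L=\{1,\dots,n\}$ with $n/k\to\alpha e^L$ and pass freely to subsequences. Write $T=O_*(a)$ if every $L^q$ norm of $T$, $q<\infty$, is $O(a)$. The matrix $A$ with rows $U_j$ has $\|A\|_F=O_*(k)$, so Lemma~\ref{lem:rip} gives $\|A\|=O_*(\sqrt k)$. Thus $\|\check\vt\|\le\|\nabla F(0)\|/\lambda=O_*(1)$, and likewise for $\check\vt_j$. If $v$ is independent of $U_j$ and $\|v\|=O_*(a)$, then $v^\top U_j=O_*(a)$.

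\emph{Step 1: leaving one observation out.} Let $H$ be the Hessian of $F$ at $\check\vt$, and $H_j$ the Hessian of the reduced objective at $\check\vt_j$. Put $W_j=U_j^\top\check\vt_j$ and $\tau_j=U_j^\top H_j^{-1}U_j/k$, and let $r_j$ solve $r_j+\tau_jh'(r_j)=W_j$. Then $|h'(r_j)|\le|h'(W_j)|=O_*(1)$. Set $d_j=-h'(r_j)H_j^{-1}U_j/k$. We have $U_j^\top(\check\vt_j+d_j)=r_j$, and $U_i^\top d_j=O_*(k^{-1/2})$ for $i\ne j$.

Expand the summands $i\neq j$ of $\nabla F(\check\vt_j+d_j)$ about $\check\vt_j$. The linear term $H_jd_j$ cancels the $j$th summand, so
\[
\|\nabla F(\check\vt_j+d_j)\|\le\frac{C\|A\|}k\Big(\sum_{i\ne j}(U_i^\top d_j)^4\Big)^{1/2}=O_*(1/k).
\]
By strong convexity, $\delta_j=\check\vt-\check\vt_j$ is within $O_*(1/k)$ of $d_j$. For $v$ independent of $U_j$ with $\|v\|=O_*(a)$, we obtain
\begin{equation}\label{eq:loo}
\|\delta_j\|=O_*(k^{-1/2}),\qquad v^\top\delta_j=O_*(a/k),\qquad\check r_j=r_j+O_*(k^{-1/2}).
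\end{equation}

\emph{Step 2: concentration.} By the Efron--Stein inequality, a statistic that changes by $O_*(1/k)$ when one observation is omitted has variance $O(1/k)$. By \eqref{eq:loo} and Taylor expansion, this applies to $\|\check\vt\|^2$, to $v^\top\check\vt$ for bounded deterministic $v$, and to the average in (b).

It also applies to $\check\tau=\tr(H^{-1})/k$. Indeed, let $H'=H-h''(\check r_j)U_jU_j^\top/k$. This rank-one change alters the trace of the inverse by at most $1/\lambda$. Further, $H'-H_j=E=k^{-1}\sum_{i\ne j}e_iU_iU_i^\top$, where
\[
e_i=h''(U_i^\top\check\vt)-h''(U_i^\top\check\vt_j)=h'''(U_i^\top\check\vt_j)U_i^\top\delta_j+O\big((U_i^\top\delta_j)^2\big).
\]
Since $e_i=O_*(k^{-1/2})$, we have $\|E\|_F\le\|A\|^2\|e\|_2/k=O_*(1)$ and $\|E\|\le\|A\|^2\|e\|_4/k=O_*(k^{-1/4})$. The second-order resolvent identity gives
\[
\tr H'^{-1}-\tr H_j^{-1}=-\sum_{i\ne j}e_iq_i+O(\|E\|_F^2),\qquad q_i=U_i^\top H_j^{-2}U_i/k=O_*(1).
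\]
The sum equals $v^\top\delta_j+O_*(1)$, where $v=\sum_{i\ne j}q_ih'''(U_i^\top\check\vt_j)U_i$ is independent of $U_j$ and has norm $O_*(k)$. By \eqref{eq:loo}, the difference of traces is $O_*(1)$, as required.

Write $\E\check\vt=(\bar b,\bar\xi)$ and $\chi=\check\vt-\E\check\vt$. Along a subsequence, $\bar b\to b$, and $\|\chi\|\to\sigma$ and $\check\tau\to\tau$ in probability, for constants $b,\sigma,\tau$. We have $\tau>0$ because $\check\tau\ge1/\|H\|$. Regularity of $Q_L$ and a union bound give $\max_j|\tau_j-\tau|\to0$. Together with \eqref{eq:loo}, this proves (c).

\emph{Step 3: asymptotic normality.} Let $\E_j$ denote expectation given $U_1,\dots,U_j$. Then $\chi=\sum_jM_j$ with $M_j=(\E_j-\E_{j-1})\delta_j$. By \eqref{eq:loo}, $\|M_j\|=O_*(k^{-1/2})$, and $v^\top M_j=O_*(a/k)$ whenever $v$ is a function of $U_1,\dots,U_{j-1}$ with norm $O_*(a)$. Taking for $v$ a top eigenvector of $\Psi_j=\E_{j-1}M_jM_j^\top$ shows that $\Psi=\sum_j\Psi_j$ has $\|\Psi\|=O_*(1/k)$. Moreover,
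\[
\|\chi\|^2-\tr\Psi=\sum_j\Big(2M_j^\top\sum_{i<j}M_i+\|M_j\|^2-\tr\Psi_j\Big)
\]
is a sum of martingale differences of size $O_*(1/k)$. Hence $\tr\Psi\to\sigma^2$ in probability.

Let $U,U'$ be new independent draws from any regular law, and put $u=aU+a'U'$. By regularity, $\|u\|^2=O(k)$ with high probability and $u^\top\Psi u\to(a^2+a'^2)\sigma^2$ in probability. Given such a $u$, the martingale differences $u^\top M_j$ are $O_*(k^{-1/2})$, so they satisfy Lyapunov's condition. Their conditional variances sum to $u^\top\Psi u$. The martingale central limit theorem \citep[Corollary~3.1]{HH} yields
\begin{equation}\label{eq:clt}
\E[e^{iu^\top\chi}\mid U,U']\to e^{-(a^2+a'^2)\sigma^2/2}\quad\text{in probability}.
\end{equation}
The cases $a'=0$ and $a'=-a$ give the first two moments of the characteristic function of $\chi^\top U$ given $\chi$. So this conditional law converges to $N(0,\sigma^2)$ in probability.

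\emph{Step 4: the equations.} For a new $U\sim Q_L$, the pair $(U_j,W_j)$ has the law of $(U,U^\top\check\vt_j)$, and $U^\top\delta_j\to0$. By (A1) and \eqref{eq:clt}, along a subsequence,
\[
(\eta_j,\ \bar\xi^\top\omega_j,\ W_j)\to(\eta,\ \Omega,\ b\eta+\Omega+\sigma Z)\quad\text{in law}.
\]
Here $\eta,\Omega,Z$ are independent, $\eta+L$ is standard exponential, and $\E\Omega=0$. All moments are bounded, so the expectations below converge.

Take expected inner products of the equation $k^{-1}\sum_jh'(\check r_j)U_j+\lambda\check\vt=0$ with three vectors. With $(0,\bar\xi)$ we get $\lambda\|\bar\xi\|^2+\alpha e^L\E[B\Omega]\to0$, where $B$ is evaluated at $W=b\eta+\Omega+\sigma Z$. As $B$ is nondecreasing in $W$, we have $\E[B\Omega]\ge0$. Therefore $\bar\xi\to0$ and $\Omega=0$. Steps 2 and 3 now give (b) and the first two limits in (a). The third follows from Step~3 for the law $\mu$ and from (A2), applied to $a\check\xi$ along almost surely convergent subsequences.

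With $(1,0)$ we get the first equation of \eqref{eq:sys}, and with $\check\vt$ we get $\av{Br}_L=-\lambda(b^2+\sigma^2)$. Finally, apply the Sherman--Morrison formula to each summand of $\tr(H^{-1}H)=k$, and use $U_j^\top H'^{-1}U_j/k=\tau_j+O_*(k^{-1/4})$. In the limit,
\[
1-\lambda\tau=\Big\langle\frac{\tau h''(r)}{1+\tau h''(r)}\Big\rangle_L=\tau\av{\partial B/\partial W}_L .
\]
Gaussian integration by parts gives the second equation of \eqref{eq:sys}. Substituting $r=W-\tau B$ into $\av{Br}_L$ gives the third.
\end{proof}

\subsection{Above the threshold}

Without truncation or penalty, the system for $h=\exp$ has an explicit solution.

\begin{lemma}\label{lem:sol}
Let $\beta>1$ and $s=s(\beta)$, and put
\[
b_*=1/s,\qquad\sigma_*^2=2(1-s)/s^2,\qquad\tau_*=e^{1+\psi(1-s)}/s .
\]
Define $W_*,r_*,B_*$ by \eqref{eq:prox} with $h=\exp$, and let $R=\tau_*B_*$. Then
\[
\av R=1/s,\qquad\av{R\eta}=0,\qquad\av{RZ}=\sigma_*,\qquad\av{R^2}=\sigma_*^2 .
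\]
Moreover, $\av{sRf(sR)}$ is the integral of $f$ against the density in Theorem~\ref{thm:2}(iii).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sol}]
Put $x=W_*+\log\tau_*$, so that $x=R+\log R$ and $\eta=s(x-\log\tau_*-\sigma_*Z)$. In the variables $(x,Z)$, the measure defining $\av\cdot$ is the product of $c_se^{-sx}dx$ and $N(s\sigma_*,1)$, where by \eqref{eq:s}
\[
c_s=\alpha s\tau_*^se^{s^2\sigma_*^2/2}=s^{1-s}/\Gamma(1-s).
\]
Since $Re^{-sx}dx=(1+R)R^{-s}e^{-sR}dR$,
\[
J(s):=\int Re^{-sx}dx=\Gamma(1-s)s^{s-2},\qquad\int R^2e^{-sx}dx=\frac{2(1-s)}sJ(s).
\]
This gives $\av R$, $\av{RZ}$, $\av{R^2}$ and the density. Finally, $\int xRe^{-sx}dx=-J'(s)$, so
\[
\av{R\eta}=\psi(1-s)-\log s-1+2/s-\log\tau_*-s\sigma_*^2=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}(ii) and Theorem~\ref{thm:2}]
Call a quantity \emph{negligible} if it tends to zero in probability as first $k\to\infty$ and then $L\to\infty$. Choose a smooth $h_L$ that equals $e^u$ for $u\le L$, with $e^{\min(u,L)}\le h_L''(u)\le e^u$ and $h_L''$ constant on $[L+1,\infty)$. Then $0<h_L,h_L'\le\exp$. Put $\tilde B=h_L'(r_*)$ and
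\[
\lambda_L=1/L+|\av{\tilde B\eta}_L|+\big|\av{\tilde BZ}_L-\av{\tilde B^2}_L^{1/2}\big|+|\av{\tilde Br_*}_L| .
\]
We have $\tilde B\le B_*\le\min(e^{W_*},1+|W_*|/\tau_*)$ and $b_*>1$. So Lemma~\ref{lem:sol} and dominated convergence give $\lambda_L\to0$. Apply Proposition~\ref{prop:loo} with $h=h_L$ and $\lambda=\lambda_L$, and set
\[
G_L(\vt)=\frac1k\sum_{j\in I_L}h_L(U_j^\top\vt)\le G(\vt).
\]

\emph{Step 1: $(b,\sigma,\tau)\to(b_*,\sigma_*,\tau_*)$ as $L\to\infty$.} Since $r=b\eta+\sigma Z-\tau B$ and $\av{\tau^2B^2}_L=\sigma^2$, we have $\av{\tilde B(r-r_*)}_L\ge-\lambda_L(|b|+\sigma+1)$. Combining this with \eqref{eq:key} for $r'=r_*$ gives
\[
0\le\av{(h_L'(r)-h_L'(r_*))(r-r_*)}_L\le\lambda_L(bb_*+\sigma\sigma_*+|b|+\sigma+1-b^2-\sigma^2)\le C\lambda_L .
\]
As $h_L''\ge\min(e^u,1)$, every sequence $L\to\infty$ has a subsequence along which $(r,B)\to(r_*,B_*)$ almost everywhere. The continuous functions $\eta,Z,B_*$ are linearly independent, because $B_*>0$. So there are three points of convergence at which the vectors $(\eta,Z,B_*)$ are linearly independent. Solving $b\eta+\sigma Z-\tau B=r$ at these points proves the claim.

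Fix $\varepsilon\in(0,1/2)$ with $b_*\ge1+3\varepsilon$. For large $L$, $h_L(r)$ is at most $e^{(1+2\varepsilon)\eta+C|Z|}$ when $\eta<0$, and at most $1+W^2/\tau$ always. By Proposition~\ref{prop:loo}(b) and dominated convergence, $G_L(\check\vt)-G_*$ is negligible, where
\[
G_*=\av{B_*}=1/(s\tau_*)=e^{-1-\psi(1-s)}.
\]

\emph{Step 2: $G(\check\vt)-G_L(\check\vt)$ is negligible.} For large $L$, with high probability $\check b\ge1+2\varepsilon$ and
\[
\int_{\eta\le-L}e^{\check\vt^\top U}d\Lambda\le Ce^{-\varepsilon L}\int e^{(1-\varepsilon)|\eta|}e^{\check\xi^\top\omega}d\mu\le Ce^{-\varepsilon L}.
\]
Here we used \eqref{eq:Lambda}, H\"older's inequality and Proposition~\ref{prop:loo}(a). By \eqref{eq:deep}, the points outside $I_L$ contribute a negligible amount.

A point $j\in I_L$ contributes only if $\check r_j>L$, in which case $h_L'(\check r_j)\ge e^L(1+\check r_j-L)$. By Proposition~\ref{prop:loo}(c), with high probability all such points satisfy $\|\check\vt_j\|\le C$ and $U_j^\top\check\vt_j\ge\frac12\tau_*e^L(1+\check r_j-L)$. For any fixed $C'$ and large $L$, this implies
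\[
e^{\check r_j}\le e^{-2L}\exp\{U_j^\top\check\vt_j/(C'L)\}\,1\{\|\check\vt_j\|\le C\}.
\]
By \eqref{eq:psi1}, the right-hand side has mean at most $2e^{-2L}$ for suitable $C'$. Since $|I_L|/k\to\alpha e^L$, this contribution is negligible too.

\emph{Step 3: strong convexity.} Let $\rho=(b_*^2+\sigma_*^2)^{1/2}+2$. We claim that for some $c_1>0$ and all large $L$, with high probability, $\nabla^2G_L(\vt)\succeq c_1I$ for all $\|\vt\|\le\rho$.

Consider the layer $I=I_{L_0}\setminus I_{L_0-1}$ for a constant $L_0$, and a point $U$ in it. By (A1), for unit vectors $v$, every limit in law of $v^\top U$ has the form $v_1\eta+\Omega$ with independent summands. The law of $\eta+L_0$ does not depend on $L_0$, and $\Omega$ has variance $1-v_1^2$ and bounded fourth moment. The Paley--Zygmund inequality gives $c_0>0$, independent of $L_0$, such that $\Pr(|v^\top U|>c_0)\ge5c_0$ for all unit $v$ and large $k$.

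The empirical frequencies of halfspaces in the layer are uniformly within $C\sqrt{k/|I|}+o_P(1)$ of their probabilities, by the Vapnik--Chervonenkis bound. Choose $L_0$ so that this is below $c_0$. Then choose $T>0$ with $\Pr(\vt^\top U<-T)\le c_0$ for all $\|\vt\|\le\rho$. For all such $\vt$ and $v$, at least $c_0|I|$ points have $|v^\top U_j|>c_0$ and $\vt^\top U_j\ge-T$. Hence $v^\top\nabla^2G_L(\vt)v\ge c_0^3e^{-T}|I|/k$, which proves the claim.

\emph{Step 4: conclusion.} The gradient $\nabla G_L(\check\vt)=-\lambda_L\check\vt$ is negligible. By Steps 2 and 3, there is a negligible $\epsilon_L$ such that
\[
G(\vt)\ge G_L(\vt)\ge G(\check\vt)-\epsilon_L+\tfrac12c_1\|\vt-\check\vt\|^2\qquad\text{whenever }\|\vt-\check\vt\|\le1 .
\]
As $G$ is convex, with high probability it has a minimizer $\hat\vt$, and both $\|\hat\vt-\check\vt\|$ and $G(\check\vt)-G(\hat\vt)$ are negligible. By Step~3 the $U_j$ span $\R^k$. So the minimizer is unique, and $\nabla G(\hat\vt)=0$ shows that $\bar t^x$ is interior to $C^y$. This proves Theorem~\ref{thm:1}(ii). Parts (i) and (ii) of Theorem~\ref{thm:2} follow from Step~1, Proposition~\ref{prop:loo}(a) and \eqref{eq:G}.

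For (iii), let $\check w$ be the normalized weights at $\check\vt$. Since $\sum_jw_jU_j=0$, the divergence $D_{\mathrm{KL}}(w\|\check w)$ equals $\log\{G(\check\vt)/G(\hat\vt)\}$, which is negligible. By Pinsker's inequality and Steps 1 and 2, $w$ is at negligible $\ell_1$-distance from the vector with entries $1\{j\in I_L\}e^{\check r_j}/(kG_*)$. For smooth $f$ with compact support in $(0,\infty)$, the map $w\mapsto\sum_jw_jf(kw_j)$ is Lipschitz in $\ell_1$, uniformly in $k$. By Proposition~\ref{prop:loo}(b) and dominated convergence, its value tends to $\av{sRf(sR)}$. Lemma~\ref{lem:sol} identifies the limit, which is a probability law.
\end{proof}

\subsection{Below the threshold}

We first find a hyperplane that nearly separates $\bar t^x$ from the points in $I_L$. We then repair it one layer at a time, in the spirit of the successive corrections of \citet{KR}.

\begin{proof}[Proof of Theorem~\ref{thm:1}(i)]
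Let $\beta<1$. Let $h'$ be the convolution of $(u+3/2)_+$ with a smooth density supported on $[-1/2,1/2]$, so that $(u+1)_+\le h'(u)\le(u+2)_+$. Apply Proposition~\ref{prop:loo} with a large integer $L$ and $\lambda=e^{-2L}$.

\emph{Step 1: approximate separation.} Put $a=\log(1/\beta)>0$ and $R'=(\eta+\sqrt2Z+a)_+$. Then $\av{R'^2}=2\alpha e^{1+a}=2$, so \eqref{eq:key} applies to $r'=\eta+\sqrt2Z-R'\le-a$. With $\rho^2=b^2+\sigma^2$, it gives $a\av B_L\le\sqrt3\lambda\rho$. Since $Br\ge B^2-2B$, it also gives
\[
\lambda\rho^2+\av{B^2}_L\le2\av B_L\le2\sqrt3\lambda\rho/a .
\]
Hence $\rho\le C$ and $\av{B^2}_L\le Ce^{-2L}$. By Proposition~\ref{prop:loo}(b) with $f=h'^2$, with high probability,
\begin{equation}\label{eq:start}
\sum_{j\in I_L}(U_j^\top\check\vt+1)_+^2\le ke^{-L}.
\end{equation}

\emph{Step 2: the remaining points.} From $B\ge(r+1)_+$ we get $(W+1)_+\le(1+\tau)B$. By Jensen's inequality,
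\[
\av{(b\eta+1)_+^2}_L^{1/2}\le\av{B^2}_L^{1/2}+\sigma\le C .
\]
If $b\le1/(2L_1)$ for some $L_1\le L$, then $\av{(b\eta+1)_+^2}_L\ge\alpha(e^{L_1}-1)/4$. Therefore $b\ge3c_2$ for a constant $c_2>0$ and all large $L$.

Put $a_1=4/c_2$ and $\varepsilon_0=\min\{c_2,1/(2a_1K)\}$. With high probability, every $\vt$ within $\varepsilon_0$ of $\check\vt$ has first coordinate at least $c_2$. Now use $(u+1)_+^2\le Ce^{a_1u}$, \eqref{eq:Lambda}, the Cauchy--Schwarz inequality, (A2) and Proposition~\ref{prop:loo}(a). On an event in $\mathcal G_L$ of probability tending to one,
\begin{equation}\label{eq:tail}
\int_{\eta\le-i}(\vt^\top U+1)_+^2\,d\Lambda\le Ce^{-2i}\Big(\int e^{2a_1\check\xi^\top\omega}d\mu\Big)^{1/2}\le Ce^{-2i}
\end{equation}
for all $i\ge1$ and $\|\vt-\check\vt\|\le\varepsilon_0$.

\emph{Step 3: exact separation.} By \eqref{eq:Lambda} and binomial concentration, with high probability the conclusion of Lemma~\ref{lem:rip} holds for the points in $I_i$, for all $L\le i\le\lceil\log k\rceil$.

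On the event where \eqref{eq:start} and \eqref{eq:tail} hold, start from $\vt_L=\check\vt$ and $\gamma_L=1$. At stage $i\ge L$, let $v_j=(U_j^\top\vt_i+\gamma_i)_+$ for $j\in I_i$. Declare failure if $\|v\|^2>ke^{-i}$ or if the conclusion of Lemma~\ref{lem:rip} fails for $I_i$. Otherwise let $\zeta_i$ be the shortest vector provided by that lemma, and set
\[
\vt_{i+1}=\vt_i-\zeta_i,\qquad\gamma_{i+1}=\gamma_i-C'i^3e^{-i/2}.
\]
Then $U_j^\top\vt_{i+1}\le-\gamma_{i+1}$ for all $j\in I_i$, and $\|\zeta_i\|\le2e^{-i/2}$. For large $L$, all stages have $\gamma_{i+1}\ge1/2$ and $\|\vt_{i+1}-\check\vt\|\le\varepsilon_0$.

The vector $\vt_{i+1}$ is $\mathcal G_i$-measurable. By \eqref{eq:deep} and \eqref{eq:tail}, the sum $S_i=\sum_{j\notin I_i}(U_j^\top\vt_{i+1}+1)_+^2$ satisfies
\[
\E[S_i;\ \text{stages }L,\dots,i\text{ succeed}]\le Cke^{-2i}.
\]
The vector $v$ at stage $i+1$ has $\|v\|^2\le S_i$, so it is too large with probability at most $Ce^{-i}$. Stop after stage $i=\lceil\log k\rceil$. The displayed bound is then $O(1/k)$, so $S_i\le1/4$ except with probability $o(1)$.

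Thus, with probability at least $1-Ce^{-L}-o(1)$, we have $U_j^\top\vt_{i+1}\le-1/2$ for all $j\le n_y$. In that case $\bar t^x\notin C^y$, and the loss tends to $-\infty$ along the ray through $\vt_{i+1}$. Letting $L\to\infty$ completes the proof.
\end{proof}

\section{Differential network analysis}\label{sec:nets}

\subsection{Gaussian graphical models}

Let $P$ and $Q$ be centered Gaussian distributions on $\R^m$ with precision matrices $\Theta^{(p)}$ and $\Theta^{(q)}$. We use all $k=m(m+1)/2$ quadratic statistics and identify parameters with symmetric matrices. If $S_x=n_x^{-1}\sum_iX_iX_i^\top$ is nonsingular, then
\[
\tilde P=N(0,S_x),\qquad\tilde\Delta=S_x^{-1}-\Theta^{(q)},\qquad\|\Delta\|_\Sigma^2=\tfrac12\tr(\Delta S_x\Delta S_x).
\]
In terms of the eigenvalues $\kappa_1,\dots,\kappa_m$ of $\Theta^{(q)}S_x$,
\[
D=\frac12\sum_i(\kappa_i-1-\log\kappa_i),\qquad V=\frac12\sum_i(\kappa_i-1)^2 .
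\]

\begin{theorem}\label{thm:3}
Condition on $X$. If $S_x$ is nonsingular, $\max_i\kappa_i$ is bounded and $V\to\infty$, then (A1)--(A3) hold. Consequently Theorems~\ref{thm:1} and~\ref{thm:2} and Corollary~\ref{cor:debias} apply.
\end{theorem}

No sparsity is required of either network or of their difference.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Since $V=O(m)$, we have $k\to\infty$. Choose linear coordinates $g$ in which $\tilde P=N(0,I)$ and $Q$ has precision matrix $\operatorname{diag}(\kappa_i)$. Then $\eta=g^\top Eg-\tr E$, where $E=\frac12\operatorname{diag}(\kappa_i-1)$ has bounded operator norm. The matrix $T=(gg^\top-I)/\sqrt2$ has identity covariance for the trace inner product, and $\omega$ is its projection onto $E^\perp$. Thus $\xi$ is a symmetric matrix with $\tr(E\xi)=0$, and its Euclidean norm is $\|\xi\|_F$.

We apply Proposition~\ref{prop:tilt} with $\mathcal D=\{\|\xi\|_{\mathrm{op}}\le1/2\}$. For $\xi\in\mathcal D$,
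\begin{equation}\label{eq:mgf}
\log\E_{\tilde P}e^{\xi^\top\omega}=\tfrac12\|\xi\|_F^2\{1+O(\|\xi\|_{\mathrm{op}})\}.
\end{equation}
The tilted law is $N(0,\Xi)$ with $\Xi=(I-\sqrt2\xi)^{-1}=I+\sqrt2\xi+2\xi^2\Xi$. If $\|\xi\|_F$ is bounded, $\eta$ has mean $2\tr(E\xi^2\Xi)=O(1)$ under this law. Its centered version is $\sum_ic_i(Z_i^2-1)$, with independent standard normal $Z_i$ and with $c_i$ the eigenvalues of $\Xi^{1/2}E\Xi^{1/2}$. We have $|c_i|\le C$, and $(2\sum_ic_i^2)^{1/2}=\sqrt V+O(1)$ because $\|\Xi^{1/2}-I\|_F=O(1)$. So $\eta/\sqrt V$ is asymptotically standard normal. For large $V$, the modulus of its characteristic function at $u$ is
\[
\prod_i(1+4u^2c_i^2/V)^{-1/4}\le(1+4C^2u^2/V)^{-\sum_ic_i^2/(4C^2)}\le(1+u^2/3)^{-1},
\]
by concavity of the logarithm and Bernoulli's inequality. Fourier inversion gives uniform convergence of the densities. This proves (A1) and the first part of (A2).

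Suppose that $\|\xi\|_F$ is bounded and $\xi^\top\omega$ tends to $N(0,\sigma^2)$ under $\mu$. By (A1) it does so under $\tilde P$, with convergence of moments. Hence $\|\xi\|_F\to\sigma$, and the fourth cumulant $12\tr\xi^4$ tends to zero. So $\|\xi\|_{\mathrm{op}}\to0$, and \eqref{eq:mgf} and Proposition~\ref{prop:tilt} give the second part of (A2).

For $\|A\|\le1$, the form $\omega^\top A\omega$ is a quartic polynomial in $g$ with mean $\tr A$. Its gradient has norm at most $2\sqrt2\|T\|_F\|g\|$. By the Gaussian Poincar\'e inequality its variance is $O(m^3)$. By hypercontractivity, all its centered $L^q(\tilde P)$ norms are $O(k^{3/4})$. Since $d\mu/d\tilde P=O(\sqrt V)$, Markov's inequality gives (A3).
\end{proof}

\subsection{Consequences when both samples are random}

Let $N_y$ be the smallest $n_y$ for which $\bar t^x\in C^y$, and let $\Delta=\Theta^{(p)}-\Theta^{(q)}$. Note that $n^*$ is now a function of $X$.

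\begin{corollary}\label{cor:nets}
Suppose that $m\to\infty$, $n_x\ge m$, the eigenvalues of $\Theta^{(p)}$ and $\Theta^{(q)}$ are bounded away from zero and infinity, and $\|\Delta\|_F^2+m^2/n_x\to\infty$. Then $N_y/n^*\to1$ in probability. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $m^2/n_x=o(\|\Delta\|_F^2)$ and $n_y=\lceil\beta n^*\rceil$ with $\beta>1$ fixed, then $\|\hat\Delta-\Delta/s\|_F$ and $\|\hat s\hat\Delta-\Delta\|_F$ are both $o_P(\|\Delta\|_F)$.
\item If $P=Q$ and $m/n_x\to c\in(0,1)$, then
\[
\log N_y-\tfrac12\{m+(n_x-m)\log(1-m/n_x)\}-\log(k\sqrt{\pi cm})+1
\]
converges to the normal law with mean $-\frac14\log(1-c)$ and variance $-\frac12\{c+\log(1-c)\}$.
\end{enumerate}
\end{corollary}

In case (ii) the two networks are identical, yet the second sample must be exponentially large in $m$.

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
Let $\hat M=(\Theta^{(q)})^{1/2}S_x(\Theta^{(q)})^{1/2}$ and $M=\E\hat M$. Since $n_x\ge m$, $\hat M$ is almost surely nonsingular, and its operator norm is bounded with high probability. Also $2V=\|\hat M-I\|_F^2$ has mean
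\[
\|M-I\|_F^2+\{(\tr M)^2+\tr M^2\}/n_x\asymp\|\Delta\|_F^2+m^2/n_x .
\]
By the Gaussian Poincar\'e inequality, $\sqrt V$ has bounded variance, so $V/\E V\to1$ in probability. Theorem~\ref{thm:3} therefore applies conditionally on $X$, almost surely along subsequences. This gives $N_y/n^*\to1$.

In (i), $\|\Delta\|_F^2=O(m)$ forces $n_x/m\to\infty$. Hence $\|\cdot\|_\Sigma\asymp\|\cdot\|_F$ with high probability, and $\|\tilde\Delta-\Delta\|_F^2=O_P(m^2/n_x)$. The claim follows from Theorem~\ref{thm:2} and Corollary~\ref{cor:debias}.

In (ii), $2V/(cm)\to1$ in probability. By \citet[Theorem~3.1]{BJYZ}, $2D-m-(n_x-m)\log(1-m/n_x)$ is asymptotically normal with mean $-\frac12\log(1-c)$ and variance $-2c-2\log(1-c)$. Substitute both facts into \eqref{eq:nstar}.
\end{proof}

\section{Discussion}\label{sec:dis}

Under (A1)--(A3), the convex hull criterion of \citet{BDSS} becomes an explicit sample size requirement. Below $n^*$, their Theorem~2 implies that every norm penalty needs a strictly positive tuning parameter. At fixed multiples of $n^*$ greater than one, the unpenalized estimator has the right direction but the wrong length, and the minimal loss reveals the factor. That loss is also a biased estimate of divergence: by Theorem~\ref{thm:2}(ii), $-\lk(\hat\Delta)$ exceeds $D$ by $\frac12\log V+O_P(1)$.

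Three limitations remain. First, Theorem~\ref{thm:2} concerns fixed $\beta$, and we have not described the passage to classical asymptotics when $n_y/n^*\to\infty$. Second, we have not verified the conditions for Ising models. Condition (A1) excludes log-likelihood ratios supported on a fixed lattice, and in that case the constants may differ. Third, the results concern the unregularized estimator and give no rates of convergence.

\begin{thebibliography}{99}\small
\bibitem[Adamczak et~al.(2011)]{ALPT} Adamczak, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.}, 34. Numbering as in arXiv:0904.4723.
\bibitem[Amelunxen et~al.(2014)]{ALMT} Amelunxen, D., Lotz, M., McCoy, M.~B., and Tropp, J.~A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3.
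\bibitem[Bach(2026)]{Bach} Bach, F. (2026). Regularized variational and spectral log-density-ratio estimation in the Gaussian location model. arXiv:2607.01895.
\bibitem[Bai et~al.(2009)]{BJYZ} Bai, Z., Jiang, D., Yao, J.-F., and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. \emph{Ann. Statist.}, 37.
\bibitem[Bai and Silverstein(2010)]{BS} Bai, Z. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem[Banzato et~al.(2025)]{BDSS} Banzato, E., Drton, M., Saraf-Poor, K., and Shi, H. (2025). Existence of direct density ratio estimators. arXiv:2502.12738.
\bibitem[Cand\`es and Sur(2020)]{CS} Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48.
\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28.
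\bibitem[Cule and Samworth(2010)]{Cule} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, 4.
\bibitem[Dyer et~al.(1992)]{DFM} Dyer, M.~E., F\"uredi, Z., and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3.
\bibitem[El~Karoui(2018)]{EK} El~Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hayakawa et~al.(2023)]{HLO} Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185.
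\bibitem[Kabluchko and Zaporozhets(2020)]{KZ} Kabluchko, Z. and Zaporozhets, D. (2020). Absorption probabilities for Gaussian polytopes and regular spherical simplices. \emph{Adv. in Appl. Probab.}, 52.
\bibitem[Kim et~al.(2021)]{KLK} Kim, B., Liu, S., and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. \emph{J. R. Stat. Soc. Ser. B}, 83.
\bibitem[Kim and Roche(1998)]{KR} Kim, J.~H. and Roche, J.~R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.}, 56.
\bibitem[Liu et~al.(2014)]{Liu14} Liu, S., Quinn, J.~A., Gutmann, M.~U., Suzuki, T., and Sugiyama, M. (2014). Direct learning of sparse changes in Markov networks by density ratio estimation. \emph{Neural Comput.}, 26.
\bibitem[Liu et~al.(2017)]{Liu17} Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M., and Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. \emph{Ann. Statist.}, 45.
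\bibitem[McAllester and Stratos(2020)]{MS} McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of mutual information. In \emph{AISTATS}.
\bibitem[Misiakiewicz and Wen(2026)]{MW} Misiakiewicz, T. and Wen, G.~G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem[Pafis(2026)]{Pafis} Pafis, M. (2026). Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.
\bibitem[Rhodes et~al.(2020)]{RXG} Rhodes, B., Xu, K., and Gutmann, M.~U. (2020). Telescoping density-ratio estimation. In \emph{NeurIPS}.
\bibitem[Sugiyama et~al.(2012)]{SSK} Sugiyama, M., Suzuki, T., and Kanamori, T. (2012). \emph{Density Ratio Estimation in Machine Learning}. Cambridge University Press.
\bibitem[Sur and Cand\`es(2019)]{SC} Sur, P. and Cand\`es, E.~J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA}, 116.
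\bibitem[Wendel(1962)]{Wendel} Wendel, J.~G. (1962). A problem in geometric probability. \emph{Math. Scand.}, 11.
\bibitem[Yaakoubi et~al.(2026)]{YLTL} Yaakoubi, M.~C., Louart, C., Tiomoko, M., and Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\end{thebibliography}

\end{document}
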